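\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\hd}[1]{\par\medskip\emph{\textbf{#1:}}}
\newcommand{\Bin}{\mathrm{Bin}}
\begin{document}

\title{The Price of Zero Padding in Decentralized Coded Caching:\\ Exact Rates and Sharp Bounds for Distinct Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a nonuniform caching distribution, the standard coded delivery pads subfiles of unequal length with zeros. We compare it with the best delivery code for the same caches. For long contents and $K$ users with distinct requests, we prove three results. When the requested contents are cached at two different fractions, we determine the optimal rate over all codes, in closed form and for every $K$. For arbitrary fractions in $(0,1)$, we give a necessary and sufficient condition for zero padding to be optimal. Finally, the worst ratio of the padded rate to the optimal rate is $(\kappa+o(1))\sqrt K$, with an explicit constant $\kappa\approx0.1834$.
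\end{abstract}

\hd{Setting} We use the model of Wang, Tian and Liu \cite{wtl}, which extends \cite{mn}; see also \cite{ji}. A server holds $N$ independent contents of $F$ uniform bits. Each of $K$ users independently caches $q_jMF$ uniformly chosen bits of content $j$, where $Q=(q_j)$ is the caching distribution. User $k$ then requests content $d_k$. Call $x_k=q_{d_k}M$ its \emph{level}, assume $0<x_k<1$, and put $y_k=1-x_k$.

For $k\in T\subseteq[K]$, let $V_{k,T}$ consist of the bits of content $d_k$ cached by exactly the users in $T\setminus\{k\}$. As $F\to\infty$, the ratio $|V_{k,T}|/F$ converges in probability to $a_k(|T|)$, where
\[
a_k(s)=x_k^{s-1}y_k^{K-s+1}.
\]
For each nonempty $T$, the scheme $\Gamma$ pads the subfiles $V_{k,T}$, $k\in T$, with zeros and sends their XOR. By \cite[Lemma 1]{wtl}, its traffic rate is
\begin{equation}\label{gamma}
R_\Gamma=\sum_{T\ne\emptyset}\max_{k\in T}a_k(|T|).
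\end{equation}
Let $R^*$ be the infimum of the rates of all delivery codes, linear or not, whose error probability tends to zero for the same caches and requests. The cached positions are known to all parties. Our question is how much the maximum in \eqref{gamma} costs relative to $R^*$. We write $t^+=\max\{t,0\}$ and
\[
G_m(x)=\sum_{l=1}^m(1-x)^l=\frac{1-x}{x}\left[1-(1-x)^m\right].
\]
Lemma 1 and Theorems 1 and 2 do not use the formula for $a_k$. They hold for any uncoded placement whose subfile sizes have limits $a_k(|T|)$, including with unequal content lengths proportional to $F$.

\hd{Lemma 1} Suppose that the numbers $f_k(T,T')\ge0$, indexed by $k\in T'\subseteq T$, satisfy $\sum_{T'}f_k(T,T')=a_k(|T|)$. Then, for every request vector,
\begin{equation}\label{borrow}
R^*\le\sum_{T'\neq\emptyset}\ \max_{k\in T'}\sum_{T\supseteq T'}f_k(T,T').
\end{equation}

\hd{Proof} This is the bit borrowing of Ramakrishnan, Westphal and Markopoulou \cite{rwm}; see also \cite{wtp1}. Assign $f_k(T,T')F+o(F)$ bits of $V_{k,T}$ to $T'$. For each $T'$, concatenate the bits assigned by each member, pad these strings to a common length, and send their XOR. Since $T'\subseteq T$, each member of $T'$ has cached all the strings other than its own, and therefore decodes its own. $\blacksquare$

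\hd{Lemma 2} Split the users into nonempty groups $A$ and $B$ of sizes $m$ and $n$. Fix $k\in B$ and $1\le J\le n$, and let
\[
\mathcal P_J=\{T:\ k\in T,\ T\cap A\ne\emptyset,\ |T\cap B|\le J\}.
\]
Let $\mathcal F$ be a down-set of $\mathcal P_J$ under inclusion. Then the fraction $\phi(s)$ of the $s$-element members of $\mathcal P_J$ that lie in $\mathcal F$ is nonincreasing for $2\le s\le m+J$.

\hd{Proof} This is a case of Efron's monotonicity theorem \cite{efron}, and we include the argument. Put $\alpha_i=\binom mi$ for $1\le i\le m$ and $\beta_j=\binom{n-1}{j-1}$ for $1\le j\le J$, with both equal to zero elsewhere. For a uniform $s$-element member $T$, the variable $I_s=|T\cap A|$ has law proportional to $\alpha_i\beta_{s-i}$.

Log-concavity gives $\beta_{j'+1}\beta_j\ge\beta_{j'}\beta_{j+1}$ for $j'<j$. Hence $I_{s+1}$ dominates $I_s$ in likelihood ratio, and so stochastically. The same argument with $\alpha$ shows that $s+1-I_{s+1}$ dominates $s-I_s$. The quantile coupling therefore satisfies $I_s\le I_{s+1}\le I_s+1$.

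Given this pair, choose a uniform $(s+1)$-element member $T$ with $|T\cap A|=I_{s+1}$. Delete a uniform element of $T\cap A$ if $I_{s+1}>I_s$, and a uniform element of $(T\cap B)\setminus\{k\}$ otherwise. The result is a uniform $s$-element member, and it lies in $\mathcal F$ whenever $T$ does. $\blacksquare$

\hd{Lemma 3} Let $x_1\le\dots\le x_K$. For every request vector,
\begin{equation}\label{thin}
R^*\le\sum_{k=1}^K y_1y_2\cdots y_k\le G_K(x_1).
\end{equation}
If $x_1\ge1/2$, then also $R^*\le\sum_{k}y_k^k$.

\hd{Proof} We discard side information at random, an idea also used in \cite{shan}. Fix $k$ and thresholds $\tau_l\le x_k$ for $l<k$, and put $\tau_k=x_k$. Take independent uniform variables $\eta_l\in[0,1]$ for $l\ne k$. Let $i$ be the least $l<k$ with $\eta_l\le\tau_l$, or $i=k$ if there is none. Set
\[
T=\{k\}\cup\{l\neq k:\eta_l\le x_k\},\qquad T'=\{i,k\}\cup\{l>i,\ l\ne k:\eta_l\le x_i\}.
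\]
Then $k\in T'\subseteq T$, and $f_k(T,T')=y_k\mathbb P(T,T')$ is admissible in Lemma 1. To a set $T'\ni k$ with minimum $i$, user $k$ assigns the amount
\[
\Big[y_k\frac{\tau_i}{x_i}\prod_{l<i}(1-\tau_l)\Big]\cdot x_i^{|T'|-1}y_i^{K-i+1-|T'|}.
\]
The factor outside the bracket does not depend on $k$, and it sums to $1$ over all sets with minimum $i$.

With $\tau_l=x_l$, the bracket is at most $y_1\cdots y_i$, which proves \eqref{thin}. With $\tau_l=x_k$, the bracket is $x_ky_k^i/x_i$. When $x_1\ge1/2$ this is at most $y_i^i$, because $x(1-x)^i$ decreases on $[1/2,1]$. $\blacksquare$

\hd{Theorem 1} Suppose that the requests are distinct. List the nonempty subsets of $[K]$ in any order $T_1,\dots,T_L$. Choose weights $w_k(T)\ge0$, for $k\in T$, such that $\sum_{k\in T}w_k(T)\le1$ and each $w_k$ is nonincreasing along the listed sets that contain $k$. Then
\begin{equation}\label{conv}
R^*\ge\sum_T\sum_{k\in T}w_k(T)\,a_k(|T|).
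\end{equation}

\hd{Proof} For each $F$, fix a realization of the placement whose subfile sizes are $a_k(|T|)F+o(F)$ and whose conditional error probability is $o(1)$. Let $X$ be the broadcast. Put $Y_l=(V_{k,T_l})_{k\in T_l}$, and let $C$ collect all other bits of the library. Since the requests are distinct, $Y_1,\dots,Y_L,C$ are independent. Define
\[
r_l=I(X;Y_l\mid Y_{l+1},\dots,Y_L,C).
\]
The chain rule gives $\sum_lr_l\le H(X)$.

Fix a user $k$ and an index $p$. Let $D=\{l\le p:k\in T_l\}$ and $Z=(Y_{p+1},\dots,Y_L,C)$. If $Y$ is independent of $(S,S')$, then $I(X;Y\mid S,S')\ge I(X;Y\mid S)$. Hence
\[
\sum_{l\in D}r_l\ge\sum_{l\in D}I\big(X;Y_l\mid Z,(Y_{l'})_{l'\in D,\,l'>l}\big)=I\big(X;(Y_l)_{l\in D}\mid Z\big).
\]
Split $(Y_l)_{l\in D}$ into $W=(V_{k,T_l})_{l\in D}$ and the remainder $W'$. Every bit cached by user $k$ lies in $C$ or in some $V_{j,T}$ with $j\ne k$ and $k\in T$. Its cache is therefore contained in $(Z,W')$, and Fano's inequality gives
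\begin{equation}\label{prefix}
\sum_{l\in D}r_l\ge I(X;W\mid Z,W')\ge F\sum_{l\in D}a_k(|T_l|)-o(F).
\end{equation}
A nonnegative nonincreasing sequence is a nonnegative combination of indicators of initial segments. Combining \eqref{prefix} over $p$ accordingly, we obtain
\[
\sum_{l:\,k\in T_l}w_k(T_l)\,r_l\ge F\sum_{T\ni k}w_k(T)\,a_k(|T|)-o(F).
\]
Summed over $k$, the left sides total at most $\sum_lr_l\le H(X)$. $\blacksquare$

\hd{Remark 1} Inequality \eqref{conv} is an explicit consequence of the submodularity constraints for index coding studied in \cite{bkl}. Listing the sets by decreasing minimum, with $w_k(T)=\mathbf 1\{k=\min T\}$, recovers the known acyclic bound \cite{yma,wtp2,dd1}: for every numbering of the users,
\begin{equation}\label{acyc}
R^*\ge\sum_{T\ne\emptyset}a_{\min T}(|T|)=\sum_{k=1}^Ky_k^k.
\end{equation}
For distinct requests with $1/2\le x_1\le\dots\le x_K$, Lemma 3 thus gives $R^*=\sum_ky_k^k$ exactly. For distinct requests at arbitrary levels, the first bound in \eqref{thin} is at most $2R^*$, because its terms of index $2k-1$ and $2k$ are at most $y_k^k$.

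\hd{Theorem 2} Suppose that the requests are distinct and that the users form nonempty groups $A$ and $B$ of sizes $m$ and $n$, with $a_k=a$ on $A$ and $a_k=b$ on $B$. Assume that, for some $1\le s_0\le K$, we have $b(s)\le a(s)$ for $2\le s\le s_0$ and $b(s)\ge a(s)$ for $s_0<s\le K$. Define
\[
R_0=\sum_{T\cap A\ne\emptyset}a(|T|)+\sum_{\emptyset\ne T\subseteq B}b(|T|),\qquad
\Delta_J=\sum_{i=1}^m\sum_{j=1}^J\binom mi\binom{n-1}{j-1}\big[b(i+j)-a(i+j)\big].
\]
Then
\begin{equation}\label{exact}
R^*=R_0+\Delta_n^++\sum_{J=1}^{n-1}\frac{n\,\Delta_J^+}{J(J+1)},
\end{equation}
and this rate is attained by a scheme from Lemma 1.

In particular, \eqref{exact} holds for decentralized caching with level $u$ on $A$ and level $v\ge u$ on $B$. With $\bar u=1-u$ and $\bar v=1-v$, one then has $R_0=G_m(u)+\bar v^mG_n(v)$ and
\[
\Delta_J=\bar v(1-\bar v^m)\,\mathbb P\{\Bin(n-1,v)<J\}-\bar u(1-\bar u^m)\,\mathbb P\{\Bin(n-1,u)<J\}.
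\]

\hd{Proof} Put $\lambda_J=n/(J(J+1))$ for $J<n$ and $\lambda_n=1$, so that \eqref{exact} reads $R^*=R_0+\sum_J\lambda_J\Delta_J^+$. Fix $k\in B$. For a family $\mathcal F$, write $\sigma(\mathcal F)=\sum_{T\in\mathcal F}[b(|T|)-a(|T|)]$. Then $\Delta_J=\sigma(\mathcal P_J)$.

1) \emph{A bound for down-sets.} Let $\mathcal F$ be a down-set of $\mathcal P_J$. Extend the function $\phi$ of Lemma 2 by $\phi(1)=1$ and by $\phi(s)=0$ for $s>m+J$. The sign assumption gives $[\phi(s)-\phi(s_0)][b(s)-a(s)]\le0$ for all $s\geq 2$. Summing over the members of $\mathcal P_J$ yields
\begin{equation}\label{down}
\sigma(\mathcal F)\le\phi(s_0)\Delta_J\le\Delta_J^+.
\end{equation}
Since $\mathcal P_J$ is a down-set of $\mathcal P_{J+1}$, it follows that $\Delta_J>0$ implies $\Delta_{J+1}>0$.

2) \emph{The upper bound.} Users in $A$ move no bits, and the subfiles indexed by $T\subseteq B$ also stay in place. Each message whose index set meets $A$ will have normalized length $a(|T|)$. User $k$ fills these messages by solving a transportation problem. Every $T\in\mathcal P_n$ is a supplier with stock $b(|T|)$, every $T'\in\mathcal P_n$ is a receiver with capacity $a(|T'|)$, and $T$ may ship to $T'$ when $T'\subseteq T$.

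Admit the suppliers in stages $\mathcal P_1\subseteq\dots\subseteq\mathcal P_n$, and at each stage augment the current flow to a maximum flow. By the max-flow min-cut theorem, the stock left in $\mathcal P_J$ after stage $J$ is
\[
\max_{\mathcal G\subseteq\mathcal P_J}\Big[\sum_{T\in\mathcal G}b(|T|)-\sum_{T'\in\mathcal G^{\downarrow}}a(|T'|)\Big]\le\max_{\mathcal G\subseteq\mathcal P_J}\sigma(\mathcal G^\downarrow)\le\Delta_J^+.
\]
Here $\mathcal G^\downarrow$ is the down-set generated by $\mathcal G$, and the last inequality is \eqref{down}. An augmenting path never reduces the amount shipped by a supplier. Hence the stock $E_J$ left in $\mathcal P_J$ at the end satisfies $E_J\le\Delta_J^+$ for all $J$ simultaneously.

Average the flow over the permutations of $A$ and of $B\setminus\{k\}$, which preserves each $E_J$. Use the relabeled flow for every user in $B$, and assign the stock left at $T$ to the set $T\cap B$. With $E_0=0$, each member of a $j$-element subset of $B$ adds $(E_j-E_{j-1})/\binom{n-1}{j-1}$ to that subset. Lemma 1 and summation by parts give
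\[
R^*\le R_0+n\sum_{j=1}^n\frac{E_j-E_{j-1}}{j}=R_0+\sum_{J=1}^n\lambda_JE_J\le R_0+\sum_{J=1}^n\lambda_J\Delta_J^+.
\]

3) \emph{The lower bound.} Let $J^*$ be the least $J$ with $\Delta_J>0$, and put $c=1/J^*$. If there is no such $J$, put $J^*=\infty$ and $c=0$. For a set $T$ with $i=|T\cap A|$ and $j=|T\cap B|$, give its members in $A$ and in $B$ the respective weights
\[
w_A(T)=\frac{(1-cj)^+}{i},\qquad
w_B(T)=\begin{cases}1/j,&i=0,\\ \min\{c,1/j\},&i\ge1.\end{cases}
\]
The weights in each set sum to $1$. List the sets in three blocks:
\begin{itemize}
\item first, those with $i=0$ and $cj<1$, by increasing $j$;
\item next, those with $i\ge1$ and $cj<1$, by decreasing $w_A$;
\item last, those with $cj\ge1$, by increasing $j$.
\end{itemize}
On these blocks, $w_B$ equals $1/j>c$, then $c$, then $1/j\le c$. Users in $A$ do not occur in the first block and have weight zero in the last. Thus every user's weight is nonincreasing, and Theorem 1 applies. Using $j\binom nj=n\binom{n-1}{j-1}$ and $\Delta_0=0$, it gives
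\[
R^*\ge R_0+n\sum_{j=1}^n\min\{c,1/j\}(\Delta_j-\Delta_{j-1})=R_0+\sum_{J^*\le J\le n}\lambda_J\Delta_J.
\]
By step 1), the last sum is $\sum_J\lambda_J\Delta_J^+$. This proves \eqref{exact}.

4) \emph{Decentralized caching.} Here $b(s)/a(s)$ is nondecreasing in $s$, so the sign assumption holds. The formulas for $R_0$ and $\Delta_J$ follow from the binomial theorem. $\blacksquare$

\hd{Remark 2} For decentralized caching, matching bounds were known for equal levels \cite{yma} and for at most two users \cite{dd1}. Sahraei, Quinton and Gastpar \cite{sqg} solved the centralized problem with two contents under uncoded placement. These results rest on the acyclic bound, which does not suffice for Theorem 2. For example, the levels $(\frac14,\frac12,\frac12,\frac12)$ give $(\Delta_1,\Delta_2,\Delta_3)=(-11,3,16)/256$. The best numbering in \eqref{acyc} yields $640/512$, whereas $R^*=643/512$ and $R_\Gamma=676/512$.

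Theorem 2 also covers centralized placement with two caching parameters and two content lengths, where $a$ and $b$ are each supported at one point. Moreover, step 2) allows repeated requests. So for a library with two levels and at least $K$ contents at each, the optimal peak rate is the maximum of \eqref{exact} over $m+n=K$, read as $G_K(v)$ when $m=0$ and $G_K(u)$ when $n=0$.

\hd{Theorem 3} For distinct requests and arbitrary levels in $(0,1)$, we have $R_\Gamma=R^*$ if and only if the users can be numbered so that
\begin{equation}\label{order}
a_k(s)\ge a_l(s)\qquad\text{for all }k<l\text{ and }s\in\{2,\,K-k+1\}.
\end{equation}
In particular, $\Gamma$ is optimal if all levels are at most $1/K$, or if all are at least $1-1/K$. If all levels lie in $[1/K,1-1/K]$, it is optimal exactly when they are equal.

\hd{Proof} Since $\ln a_k(s)$ is affine in $s$, condition \eqref{order} extends to all $2\le s\le K-k+1$. It is therefore equivalent to saying that, in every $T$, the user $\min T$ attains $\mu(T)=\max_{k\in T}a_k(|T|)$. In that case \eqref{acyc} gives $R_\Gamma=R^*$.

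Conversely, suppose that $R_\Gamma=R^*$. We claim that every nonempty $U\subseteq[K]$ contains a user $k$ who attains $\mu(T)$ whenever $k\in T\subseteq U$. Otherwise, each $k\in U$ has a set $T^{(k)}$ with $k\in T^{(k)}\subseteq U$ and $a_k(|T^{(k)}|)<\mu(T^{(k)})$. If $k$ attains $\mu(U)$, then $T^{(k)}\ne U$. Let every such user move an amount $\varepsilon$ from $U$ to $T^{(k)}$. For small $\varepsilon>0$, the term of $U$ in \eqref{borrow} decreases and no other term increases. This contradicts $R_\Gamma=R^*$.

Apply the claim to $U=[K]$, give the resulting user the number $1$, remove it, and repeat. This numbering satisfies \eqref{order}.

Finally, $x^{s-1}(1-x)^{K-s+1}$ increases strictly up to $x=(s-1)/K$ and decreases strictly afterwards. Thus \eqref{order} holds in decreasing order of level when all levels are at most $1/K$, and in increasing order when all are at least $1-1/K$. When all levels lie in $[1/K,1-1/K]$, the case $s=2$ forces user $1$ to have the smallest level, while $s=K$ forces it to have the largest. $\blacksquare$

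\hd{Remark 3} The sufficiency direction is the familiar one: it underlies the optimality of padding for popularity-first centralized placement with distinct requests \cite{dd2}. Optimality of padding is also treated in \cite{wltl}, for levels that depend on the user rather than the content. Deng and Dong \cite{dd1} raise the effect of padding in the present model, and give sufficient conditions and numerical comparisons. Theorem 3 supplies necessity, and the next theorem measures the largest possible loss.

\hd{Theorem 4} Let
\[
\kappa=\sqrt{\frac2\pi}\ \max_{z>0}\frac{z-\arctan z}{z^2}\approx0.1834.
\]
For $K\ge2$ users with distinct requests and arbitrary levels in $(0,1)$,
\begin{equation}\label{ratio}
\frac{R_\Gamma}{R^*}\le\rho_K:=\frac K{K-1}\big(\kappa\sqrt K+\ln K+2\big).
\end{equation}
The constant $\kappa$ is sharp:
\[
\lim_{K\to\infty}\frac1{\sqrt K}\sup_{x_1,\dots,x_K}\frac{R_\Gamma}{R^*}=\kappa.
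\]

\hd{Proof} Put $h_s(x)=x^{s-1}(1-x)^{K-s+1}$ and, for $0<\xi<1$,
\[
S(\xi)=\sum_{s=1}^K\binom Ks\max_{\xi\le x\le1}h_s(x).
\]
This is a weighted version of Shtarkov's sum from universal source coding, whose square-root growth is classical \cite{sht,ris}. The substitution $x=1/(1+t^2)$ gives
\begin{equation}\label{integral}
\int_\xi^1\frac{\sqrt{1-x}}{x^{3/2}}\,dx=2(z-\arctan z),\qquad z=\sqrt{\frac{1-\xi}{\xi}}.
\end{equation}

1) \emph{A uniform bound on $S$.} We have $\max_{[\xi,1]}h_s\le h_s(\xi)+\int_\xi^1(h_s')^+$, where $h_s'(x)=x^{s-2}(1-x)^{K-s}(s-1-Kx)$. Therefore
\[
S(\xi)\le G_K(\xi)+\int_\xi^1\frac{\mathbb E(\Bin(K,x)-Kx)^+}{x^2}\,dx.
\]
We use Goldstein's mean central limit theorem \cite{gold}. For independent centered variables $X_i$ with total variance $\gamma^2$, it bounds the Wasserstein-$1$ distance between $\gamma^{-1}\sum_iX_i$ and a standard normal variable by $\gamma^{-3}\sum_i\mathbb E|X_i|^3$. Centered Bernoulli variables satisfy $\mathbb E|X_i|^3\le\mathbb EX_i^2$, and $t\mapsto t^+$ is $1$-Lipschitz. Hence
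\[
\mathbb E(\Bin(K,x)-Kx)^+\le\sqrt{\frac{Kx(1-x)}{2\pi}}+1.
\]
Together with \eqref{integral} and $G_K(\xi)\le(1-\xi)/\xi=\int_\xi^1x^{-2}dx$, this yields
\begin{equation}\label{S}
S(\xi)\le(\kappa\sqrt K+2)\,\frac{1-\xi}{\xi}.
\end{equation}

2) \emph{Comparison with $R^*$.} Number the users so that $x_1\le\dots\le x_K$, and put $\Lambda=\sum_ky_k^k$. Let $l$ be the least index with $y_l^l\le1/K$, or $l=K+1$ if there is none. Since $\sum_{T\ni k}a_k(|T|)=y_k$,
\begin{equation}\label{split}
R_\Gamma\le\sum_{k<l}y_k+S(x_l),
\end{equation}
where the last term is omitted if $l=K+1$.

If $l\le K$, then $\Lambda\ge G_l(x_l)\ge(1-1/K)\,y_l/x_l$. By \eqref{S}, we get $S(x_l)\le\frac K{K-1}(\kappa\sqrt K+2)\Lambda$.

If $g=l-1\geq1$, then $y_k\ge y_g>K^{-1/g}$ for all $k\le g$. Chebyshev's sum inequality for two nonincreasing sequences gives
\[
\Lambda\ge\sum_{k=1}^gy_kK^{-(k-1)/g}\ge\Big(\sum_{k=1}^gy_k\Big)\frac1g\sum_{k=1}^gK^{-(k-1)/g}\ge\Big(\sum_{k=1}^gy_k\Big)\int_0^1K^{-t}dt.
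\]
The integral equals $(1-1/K)/\ln K$. Substituting both estimates in \eqref{split}, we find
\begin{equation}\label{Lam}
R_\Gamma\le\rho_K\Lambda.
\end{equation}
Now \eqref{ratio} follows from \eqref{acyc}.

3) \emph{Sharpness.} The function $(z-\arctan z)/z^2$ is positive and tends to zero at $0$ and at $\infty$. It therefore has a maximizer $z_0$, numerically about $1.515$. Choose
\begin{equation}\label{levels}
\xi=\frac1{1+z_0^2},\qquad x_k=\xi+(1-\xi)\frac{k-1}K.
\end{equation}
Lemma 3 gives $R^*\le G_K(\xi)\le z_0^2$.

Fix a small $\varepsilon>0$, and consider $s$ with $t=s/K\in[\xi,1-\varepsilon]$. For large $K$, at least $\lfloor K^{1/4}\rfloor$ users satisfy $|x_k-t|\le K^{-3/4}$. A uniform $s$-element set misses all of them with probability at most $(1-\xi)^{\lfloor K^{1/4}\rfloor}=o(1)$.

The function $t\ln x+(1-t)\ln(1-x)$ has derivative zero at $x=t$ and bounded second derivative nearby. For each such user, therefore,
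\[
x_k^sy_k^{K-s}=t^s(1-t)^{K-s}e^{O(K^{-1/2})}.
\]
Stirling's formula now gives, uniformly in this range of $s$,
\[
\binom Ksa_k(s)=(1+o(1))\,\frac{1-t}{t}\cdot\frac1{\sqrt{2\pi Kt(1-t)}}.
\]
Sum over $s$ in \eqref{gamma}, pass to the Riemann integral, and let $\varepsilon\to0$. By \eqref{integral},
\[
\liminf_{K\to\infty}\frac{R_\Gamma}{\sqrt K}\ge\frac1{\sqrt{2\pi}}\int_\xi^1\frac{\sqrt{1-t}}{t^{3/2}}\,dt=\kappa z_0^2.
\]
Since $R^*\le z_0^2$, the proof is complete. $\blacksquare$

\hd{Corollary 1} Let the requests be drawn independently from a popularity distribution $P$, with repetitions allowed, and put $R^{ub}=\mathbb E\,G_K(\min_kx_k)$. Then $\mathbb ER^*\le R^{ub}$, while
\[
\sup_{N,M,P,Q}\frac{\mathbb ER_\Gamma}{R^{ub}}=(\kappa+o(1))\sqrt K.
\]
The same holds under the restrictions $p_1\le\dots\le p_N$ and $q_1\le\dots\le q_N$.

\hd{Proof} The first claim follows from Lemma 3. Inequality \eqref{Lam} involves only the levels, so it also holds for repeated requests. As $\Lambda\le G_K(\min_kx_k)$, we get $\mathbb ER_\Gamma\le\rho_KR^{ub}$.

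For the reverse bound, take $N=K$ equally popular contents cached at the fractions \eqref{levels}, and let $M$ be the sum of these fractions. Then $R^{ub}\le z_0^2$. A set of $s\ge\xi K$ independent requests misses $\lfloor K^{1/4}\rfloor$ specified contents with probability at most $e^{-\xi\lfloor K^{1/4}\rfloor}$. Step 3) of the preceding proof therefore applies to $\mathbb ER_\Gamma$. $\blacksquare$

\hd{Remark 4} After normalization by $F$, the quantity $R^{ub}$ is the expression given in \cite[Theorem 3]{wtl} as an upper bound for $\Gamma$. The argument there lowers every requested level to the smallest one. Corollary 1 shows that the bound is achievable, but only by changing the delivery, because \eqref{gamma} is not monotone in the levels.

Theorem 4 is a worst case over caching distributions. It does not assert a loss of order $\sqrt K$ at a distribution optimized for a given popularity, where \cite{dd1} reports small numerical gaps. We have not determined $R^*$ for general repeated requests, or for three or more levels outside the cases of Remark 1 and Theorem 3.

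\end{document}
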